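# Know Your Members: Averaging ReLU Classifiers Does Not Erase Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles measure epistemic uncertainty by the disagreement between their members. It is commonly held that averaging destroys this information, and at a single input it does. Whether the average, as a function of the input, determines the members is an identifiability problem. For two classes and affine logits its answer is classical. To our knowledge it has remained open for three or more classes, even without hidden layers.

This paper answers it. We prove that, for arbitrary hidden layers and almost all output layers, an ensemble of ReLU classifiers with at least three classes is the only finite ensemble with its average. The one condition is that in some region no member is constant. Competitors may have any size, weights and architectures. For affine logits of full rank we give a necessary and sufficient condition, extend uniqueness to continuous posteriors, and show that mutual information can be learned at an almost parametric rate from one label per input.

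## 1 Introduction

A classifier that reports equal odds for three diagnoses may be describing an ambiguous patient, or one unlike any it has seen. Deep ensembles [Lakshminarayanan et al., 2017] try to separate these cases by checking whether their members agree. Often, however, only the averaged prediction is available. It is what a deployed service returns and what ordinary distillation imitates. It is also all that a data set with one label per input can reveal about a population of annotators.

Can two ensembles have the same average everywhere and still differ in their epistemic uncertainty? In statistical terms, is a finite mixture of softmax classifiers identifiable from single responses? The usual criterion, linear independence of the components [Yakowitz and Spragins, 1968], fails here: the cyclic relabelings of any classifier average to the uniform distribution.

One of our results draws on an idea that Ulmer and Cinà [2021] used to study out-of-distribution detection. When one feature is scaled, every member of a ReLU ensemble eventually stays in one polytope, where its logits are affine and its softmax saturates. They conclude that uncertainty scores become constant. In Theorem 2 we use such saturated limits to tell the members apart, since each changes its limit across its own hyperplanes. Our other results rest on factoring softmax denominators where the logits are affine. Our contributions are the following:

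1. We determine all linear relations among softmax classifiers with affine logits and rationally independent slopes. This gives an exact criterion for identifiability (Propositions 1 and 2).
2. We prove that the average of a generic ReLU ensemble determines its members on the whole input space (Theorem 1). With two classes this is false.
3. For affine logits, we exclude all competing posteriors whose biases have a second exponential moment (Theorem 2), and we estimate mutual information from single labels (Theorem 3).

In particular, such an ensemble cannot be distilled exactly into fewer networks, however large they are.

## 2 Related Work

Malinin et al. [2020] distill a distribution over predictions because distilling the mean loses the ensemble's diversity. Bengs et al. [2022] show that second-order loss minimization does not represent epistemic uncertainty faithfully, and Johnson et al. [2024] obtain guarantees from two labels per input. Our results do not conflict with these works. We assume that the mixture is finite, and show that this can replace the second label.

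The closest result is due to Sussmann [1992]: logistic functions of nonconstant affine maps, distinct up to sign, are linearly independent of each other and of the constants. This settles the two-class affine case. Fefferman [1994] and Vlačić and Bölcskei [2021] treat deep networks with scalar activations by locating poles, and we also argue through poles. Phuong and Lampert [2020] recover the parameters of one ReLU network from its function, which is the step after ours.

For logit mixtures, Follmann and Lambert [1991] treat binary responses. Grün and Leisch [2008] give sufficient conditions for several classes that draw on repeated observations. Fox et al. [2012] identify continuous mixtures when each class has its own covariates, whereas the classes of a classifier all share one input. Estimation is studied by Nguyen et al. [2024] for a bounded number of gated experts, and by Li et al. [2026] for mixtures of logistic regressions.

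The analysis of ReLU classifiers along rays goes back to Hein et al. [2019], and identification through extreme covariates is familiar in econometrics [Chamberlain, 1986]. Factoring exponential sums as polynomials is an idea of Ritt [1927].

## 3 Preliminaries

### 3.1 Notation

Inputs lie in $\mathbb R^D$. There are $C\ge3$ classes unless stated otherwise. We write $\bar\sigma$ for the softmax, $\sigma$ for the logistic function, $\mathbf 1$ for the all-ones vector and $\mathbf e_c$ for a unit vector. The letter $P$ always denotes a $C\times C$ permutation matrix.

### 3.2 Ensembles and Uncertainty Metrics

A *ReLU classifier* is a map $p(x)=\bar\sigma(Wh(x)+b)$, where $h$ denotes the hidden layers. We use only that $h$ is continuous, and affine on each of finitely many full-dimensional, possibly unbounded polytopes covering $\mathbb R^D$.

An *ensemble* consists of distinct classifiers $p_1,\dots,p_K$ with weights $w_k>0$ that sum to one. Two ensembles are equal if they contain the same functions with the same weights. The *mean* is $\bar p=\sum_kw_kp_k$. With $\mathbb H$ the Shannon entropy, the mutual information and the class variance are

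$$\mathbb I=\mathbb H[\bar p]-\sum_kw_k\mathbb H[p_k],\qquad \mathbb V=\frac1C\Big(\sum_kw_k\|p_k\|_2^2-\|\bar p\|_2^2\Big).$$

### 3.3 Additional Definitions

On each polytope a ReLU classifier agrees with an *affine classifier* $s(x)=\bar\sigma(Vx+a)$. Let $v_1,\dots,v_C$ be the rows of $V$. Subtracting the last logit, we may assume $v_C=0$ and $a_C=0$. Then

$$s=\frac yZ,\qquad y_c=e^{v_c\cdot x+a_c},\qquad Z=1+y_1+\dots+y_{C-1}.$$

We call $Z$ the *denominator* of $s$, and $Ps$ a *relabeling* of $s$.

**Definition 1.** An affine classifier is *free* if $n^\top V\neq0$ for every nonzero $n\in\mathbb Z^C$ whose entries sum to zero. Equivalently, the vectors $v_c-v_C$ with $c<C$ are linearly independent over $\mathbb Q$. It has *full rank* if they are linearly independent over $\mathbb R$.

Full rank implies freeness. Almost every affine classifier is free, even when $D=1$. The $C!$ relabelings of a free classifier are free and distinct.

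## 4 Recovery of Members on a Polytope

In this section we work in a region where all logits are affine. We first turn identities between functions into identities between polynomials.

**Lemma 1.** *Suppose $\sum_iq_i(x)e^{\gamma_i\cdot x}=0$ on a nonempty open set, where the sum is finite, the $\gamma_i\in\mathbb R^D$ are distinct and the $q_i$ are polynomials. Then every $q_i$ is zero.*

*Proof.* By analyticity the identity holds everywhere. Discard the zero polynomials and suppose some terms remain. Choose a ray along which their rates are distinct and none of their polynomials vanishes identically. The term with the largest rate eventually dominates the rest, a contradiction. ∎

The next lemma shows that a free classifier shares its denominator only with its relabelings.

**Lemma 2.** *Let $s=y/Z$ be a free classifier in a finite family of affine classifiers. There is a ring $\mathcal R=\mathbb C[x][u_1^{\pm1},\dots,u_r^{\pm1}]$ of functions, with algebraically independent generators, that contains the numerators and denominators of the family and has these properties.*

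1. *$Z$ is prime in $\mathcal R$.*
2. *If $Z$ divides the denominator of a classifier in the family, that classifier is a relabeling of $s$.*
3. *Let $\Pi(x,Y)$ be a polynomial, homogeneous in $Y\in\mathbb C^C$. If $Z$ divides $\Pi(x,y)$, then $\Pi(x,Y)=0$ whenever $\mathbf 1^\top Y=0$.*

The proof is in Appendix A.1. In suitable variables $Z$ is a Fermat polynomial, and a multiple of it with only $C$ terms must have a Newton polytope of the same shape.

**Proposition 1 (Linear relations of the softmax).** *Let $s_1,\dots,s_m$ be arbitrary affine classifiers and $\lambda_l\in\mathbb R$. Suppose $\sum_l\lambda_ls_l$ is constant on a nonempty open set. Then for every free classifier $s$ there is a real $\gamma$ with*

$$\sum_{l:\ s_l=P_ls}\lambda_lP_l=\gamma\,\mathbf 1\mathbf 1^\top,\tag{1}$$

*where the sum runs over those $s_l$ that are relabelings of $s$.*

*Proof.* Call the left side $A$. The relabelings of $s$ contribute $Ay/Z$ to the combination. By Lemma 2, the prime $Z$ divides none of the other denominators, so it divides each entry of $Ay$. By part 3 of the lemma, each row of $A$ is constant. All rows have the same sum, which gives (1). ∎

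Conversely, terms that satisfy (1) add up to the constant $\gamma\mathbf 1$. So these are exactly the relations among free classifiers.

Now group the members of an ensemble of free classifiers into *orbits* under relabeling. Choose a representative $s$ of each orbit, write its members as $P_ks$, and call $A=\sum_kw_kP_k$ the *orbit matrix*.

**Proposition 2 (Exact criterion).** *Compare an ensemble of free classifiers with all finite ensembles of affine classifiers that have the same mean on a given nonempty open set.*

1. *They all have the same mutual information if and only if every orbit matrix has a zero entry.*
2. *They all equal the given ensemble if and only if, in addition, every orbit matrix is a nonnegative combination of permutation matrices in only one way.*

*Both conditions hold if no member is a relabeling of another.*

*Proof.* Let $A'$ be a competitor's matrix for the orbit with matrix $A$. By Proposition 1, $A'=A+\gamma\mathbf 1\mathbf 1^\top$. If $A$ has a zero entry then $\gamma\ge0$, so the competitor gives this orbit at least its original weight. The original weights already sum to one. Hence every $\gamma$ is zero, and the competitor has no further members. Entropy is invariant under relabeling, so both conditions are sufficient.

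Suppose some $A$ has only positive entries. For small $\varepsilon>0$, Birkhoff's theorem writes $A-\varepsilon\mathbf 1\mathbf 1^\top$ as a nonnegative combination of permutation matrices. Use these weights, and give the remaining weight $C\varepsilon$ to the uniform classifier. The mean is unchanged, while $\mathbb I$ falls by the nonzero function $C\varepsilon(\log C-\mathbb H[s])$.

A second decomposition of an orbit matrix directly gives a second ensemble. Finally, a multiple of a permutation matrix has a zero entry and only one decomposition. ∎

Proposition 2 applies with $D=1$, and therefore to the rays of Ulmer and Cinà. Suppose that beyond the last kink of such a ray the members are free and none is a relabeling of another. Then the mean on any segment there, however far out, determines $\mathbb I$ and $\mathbb V$ on that segment.

## 5 Recovery of Ensembles and Their Uncertainty

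Two obstacles separate Proposition 2 from a global statement. Members of a competitor could exchange roles at the boundary of a polytope. Also, a ReLU network is constant wherever a whole layer is inactive, and constants can be mixed in many ways.

Write the members as $p_k=\bar\sigma(W_kh_k+b_k)$, and fix polytopes on which all $h_k$ are affine. We call member $k$ *live* on a polytope if the Jacobian of $h_k$ is nonzero there, and *dead* otherwise. The *odds* of a probability vector $p$ are the numbers $p_c/p_C$ with $c<C$.

**Lemma 3.** *Fix $h_1,\dots,h_K$. For all $(W_k,b_k)_{k\le K}$ outside a Lebesgue null set, the following hold.*

1. *Each member is free on every polytope where it is live.*
2. *On every polytope, the odds of the dead members are jointly algebraically independent over $\mathbb Q$.*
3. *For $j\ne k$ and every $P$, the set $\{x:p_j(x)=Pp_k(x)\}$ is empty or has dimension at most $D-2$.*

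*Proof.* For a Jacobian $U\ne0$ and an integer vector $n\neq0$, the equation $n^\top W_kU=0$ defines a proper subspace. There are countably many such equations, which proves part 1.

For fixed matrices $W_k$, the odds of a dead member are positive multiples of $e^{b_{k,c}-b_{k,C}}$. Each of the countably many nonzero rational polynomials in these odds vanishes only on a null set of biases. This proves part 2.

On a polytope, $p_j=Pp_k$ is an equation $Lx=z$ in $\mathbb R^C/\mathbb R\mathbf 1$. Here $L$ does not depend on the biases, and changing $b_j$ translates $z$ arbitrarily. If $L$ has rank at least two, the solutions have codimension at least two. Otherwise $L$ is not onto, because $C\ge3$, and for almost every $b_j$ there is no solution. ∎

The next lemma says that copies of dead members cannot start to move without changing their mean. It is proved in Appendix A.2.

**Lemma 4.** *Let $\pi_1,\dots,\pi_m$ be positive probability vectors with jointly algebraically independent odds. Suppose that a finite sum*

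$$\sum_l\lambda_l\,\bar\sigma(\log\pi_{\kappa(l)}+tz_l),\qquad\lambda_l>0,\quad z_l\in\mathbb R^C,$$

*is constant for $t$ in an interval of positive length. Then every $z_l$ is a multiple of $\mathbf 1$.*

We can now state the central result.

> **Theorem 1 (The mean determines the ensemble).** *Let $C\ge3$. Fix arbitrary hidden layers $h_1,\dots,h_K$ that are all live on some common polytope. For almost all output layers, and all weights $w_k>0$ summing to one, every finite ensemble of ReLU classifiers with mean $\sum_kw_kp_k$ equals $(w_k,p_k)_{k\le K}$. In particular, the mean determines the mutual information and the class variance at every input.*

*Proof.* Choose output layers as in Lemma 3, and let $(w'_l,q_l)_l$ be a competitor. Take the arrangement of all hyperplanes that bound a polytope of either ensemble. All logits are affine on each of its cells. Any two cells are joined by a chain in which consecutive cells share a facet.

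On a cell where all $p_k$ are live, Lemma 3 and Proposition 2 give a map $\kappa$ such that

$$q_l=p_{\kappa(l)}\ \text{ for all }l,\qquad\sum_{l:\ \kappa(l)=k}w'_l=w_k\ \text{ for all }k.\tag{2}$$

It suffices to show that (2), with the same $\kappa$, passes from a cell to a neighboring cell $Q$. By continuity it holds on their common facet.

Let $k$ be live on $Q$. Let $\mathcal L_k$ be the set of those $l$ for which $q_l=P_lp_k$ on $Q$ for some $P_l$. By part 3 of Lemma 3, no other $p_j$ is a relabeling of $p_k$ on $Q$. Proposition 1 therefore gives

$$\sum_{l\in\mathcal L_k}w'_lP_l=w_kI+\gamma\mathbf 1\mathbf 1^\top,$$

and the off-diagonal entries show that $\gamma\ge0$.

For $l\in\mathcal L_k$ we have $p_{\kappa(l)}=P_lp_k$ on the facet, which has dimension $D-1$. So $\kappa(l)=k$, again by part 3. The total weight $w_k+C\gamma$ of $\mathcal L_k$ is thus at most $w_k$. It follows that $\gamma=0$, that $\mathcal L_k=\kappa^{-1}(k)$, and that each $P_l$ is the identity.

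Subtract the live members from both means. What remains says that the sum of $w'_lq_l$, over those $l$ with $\kappa(l)$ dead, is constant on $Q$. Apply Lemma 4 along a segment from the facet to any point of $Q$. Each of these $q_l$ keeps its initial value $p_{\kappa(l)}$, so (2) holds on $Q$. ∎

Bayesian model averages need not be finite, and then there is no common denominator to factor. For affine classifiers we can use the saturated limits instead. They reduce the problem to the following statement in one variable, proved in Appendix A.3.

**Lemma 5.** *Let $\nu$ be a probability measure on pairs $(\rho,\beta)\in(0,\infty)\times\mathbb R$ with $\int e^{2\beta}d\nu<\infty$. If $\int\sigma(\rho t+\beta)\,d\nu=\sigma(t+\beta_0)$ for all $t$, then $\nu$ is the point mass at $(1,\beta_0)$.*

Call the vectors $v_c-v_{c'}$ with $c<c'$ the *edges* of an affine classifier.

> **Theorem 2 (Uniqueness among posteriors).** *Take an ensemble of affine classifiers of full rank, no two of whose edges are parallel. Let $\mu$ be a probability measure on affine classifiers with $\int e^{2|a_c-a_{c'}|}d\mu<\infty$ for all $c,c'$. If $\mu$ has the same mean on $\mathbb R^D$ as the ensemble, then $\mu$ is the ensemble.*

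The hypothesis on the ensemble holds for almost all parameters when $D\ge C-1$. Nothing is assumed about the slopes under $\mu$.

The proof is in Appendix A.4, and its idea is a count. The limit of the mean along a ray jumps across one hyperplane for each edge. One classifier can contribute to at most $\binom C2$ jumps, and the ensemble uses this budget completely. So $\mu$ has no mass to spare for cancellations.

Finally, identifiability is stable enough for learning.

> **Theorem 3 (Learning from single labels).** *Take an ensemble of $K$ free affine classifiers, none a relabeling of another. Suppose we know a number $K'\ge K$ and a compact convex set $\Theta$ containing its parameters. Draw $n\ge2$ independent inputs from a density with bounded support, each with one label drawn from $\bar p(x)$. There is an estimator such that, for every bounded set $\mathcal B\subset\mathbb R^D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
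>
> $$\sup_{x\in\mathcal B}\Big(|\hat{\mathbb I}(x)-\mathbb I(x)|+|\hat{\mathbb V}(x)-\mathbb V(x)|\Big)\le c\sqrt{\frac{\log(n/\delta)}n}.$$
>
> *The constant $c$ does not depend on $n$ or $\delta$.*

The set $\mathcal B$ may lie outside the support of the data, and the number of members may be overstated. The estimator minimizes the Brier score of the mean. Appendix A.5 gives the proof.

## 6 Synthetic Examples

Four exact examples show what happens when an assumption is removed.

**Two classes.** Take two equally weighted members with logit differences $f$ and $g$, where $f-g$ changes sign. The networks $\max(f,g)$ and $\min(f,g)$ form a different ensemble with the same mean. This persists under small perturbations, so Theorem 1 needs $C\ge3$.

**Constant members.** A member that equals $\pi$ everywhere can be split into two constant members $\pi\pm\varepsilon(\mathbf e_1-\mathbf e_2)$. So Theorem 1 needs some assumption of liveness.

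**Rational slopes.** Ulmer and Cinà obtain saturation to one class when the slopes along a ray are nonzero and distinct. This is not enough for identifiability. Let $u=e^t$ and

$$p^{ij}(t)=\bar\sigma\big(t+\log ij,\ 2t+\log(i+j),\ 3t\big)=\frac{(ij,\ (i+j)u,\ u^2)}{(u+i)(u+j)}.$$

Then $(j-i)p^{ij}$ is the numerator multiplied by $\frac1{u+i}-\frac1{u+j}$. The numerator is affine in each of $i$ and $j$. A second difference in both indices therefore gives zero:

$$3p^{14}+5p^{16}+12p^{25}+p^{34}+3p^{36}=8p^{15}+4p^{24}+8p^{26}+4p^{35}.$$

After division by 24, these are disjoint ensembles with the same mean. The weights follow the pattern of the self-stress of the graph $K_{3,3}$ on a conic [Bolker and Roth, 1980].

**Heavy-tailed posteriors.** This example rests on a known decomposition of the Gumbel law [Cardell, 1997]. Let $0<\alpha<1$, and let $S_1,\dots,S_C$ be independent positive stable variables with $\mathbb E e^{-\lambda S_c}=e^{-\lambda^\alpha}$. For logits $f$, put $y_c=e^{f_c}$, $Z=\sum_cy_c$ and $T_c=y_c^{1/\alpha}S_c$. Then

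$$\mathbb E\,\bar\sigma(f/\alpha+\log S)_c=\int_0^\infty\mathbb E\big[T_ce^{-\lambda\sum_iT_i}\big]d\lambda=\int_0^\infty\alpha y_c\lambda^{\alpha-1}e^{-Z\lambda^\alpha}d\lambda=\frac{y_c}Z.$$

So a single network, with $\mathbb I=0$, has the same mean as a posterior with $\mathbb I>0$. Finiteness cannot be dropped from Theorem 1, nor the moment condition from Theorem 2.

## 7 Discussion

The structure that makes ReLU ensembles saturate far from the data also keeps their members distinguishable after averaging. With three or more classes, the split between aleatoric and epistemic uncertainty of a generic finite ensemble is a property of its mean. This does not make that uncertainty a reliable out-of-distribution detector, and the findings of Ulmer and Cinà are unaffected.

Our results have limits. Theorem 1 concerns exact equality, and one large network can still approximate the mean on a compact set. Theorems 2 and 3 are proved for affine members only. The constant in Theorem 3 depends on the ensemble, and we do not claim that the estimator is efficient to compute. We also leave open the case in which every member is live somewhere, but at every input some member is dead.

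## A Additional Proofs

### A.1 Proof of Lemma 2

Extend the rows $v_1,\dots,v_{C-1}$ of $s$ by vectors $\gamma_C,\dots,\gamma_r$ to a basis of the $\mathbb Q$-span of all rows in the family. Let $N$ be a common denominator of their coordinates in this basis. Put

$$u_c=e^{(v_c\cdot x+a_c)/N}\quad(c<C),\qquad u_i=e^{\gamma_i\cdot x/N}\quad(i\ge C).$$

By Lemma 1, these functions and the coordinates of $x$ are algebraically independent. Every exponentiated logit is a positive multiple of a Laurent monomial in $u$, and

$$Z=1+u_1^N+\dots+u_{C-1}^N.$$

*Part 1.* Since $C\ge3$, the polynomial $1+u_2^N+\dots+u_{C-1}^N$ is nonconstant. It shares no zero with its gradient, so it is squarefree. Eisenstein's criterion in $u_1$ shows that $Z$ is irreducible. It is not a monomial, so it remains prime when the $u_i$ are inverted.

*Part 2.* Suppose $Z$ divides a denominator $Z'$, which has at most $C$ terms. The quotient does not involve $x$. The Newton polytope of a product is the Minkowski sum of those of its factors. So the Newton polytope of $Z'$ has the $(C-1)$-simplex of $Z$ as a summand.

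Being the hull of at most $C$ points, it is itself a $(C-1)$-simplex, with parallel affine hull. In particular, the $C$ terms of $Z'$ have distinct exponents. Each facet normal of the summand is a facet normal of the sum, and both simplices have $C$ facets. They are therefore homothetic. Up to a monomial factor,

$$Z'=\beta_0+\beta_1u_1^M+\dots+\beta_{C-1}u_{C-1}^M,\qquad M\ge N,\quad\beta_c\neq0.$$

No variable divides $Z$, so $Z$ divides this expression in the ordinary polynomial ring too.

Choose $\zeta$ with $\zeta^N=-1$. Near $u_1=0$, the polynomial $Z$ vanishes on the curve where $u_2=\zeta(1+u_1^N)^{1/N}$ and all later variables are zero. Hence

$$\beta_0+\beta_1u_1^M+\beta_2\zeta^M(1+u_1^N)^{M/N}=0.$$

If $M>N$, the coefficient of $u_1^N$ is $\beta_2\zeta^MM/N\ne0$. So $M=N$, and $Z'$ is $Z$ times a constant and a monomial. Its $C$ terms are thus a common multiple of $y_1,\dots,y_C$ in some order. This says that its classifier is a relabeling of $s$.

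*Part 3.* Every nonzero complex number is an $N$th power. So $\Pi(x,Y)=0$ whenever $\mathbf 1^\top Y=0$, $Y_C=1$ and no entry of $Y$ vanishes. Homogeneity and continuity remove the last two conditions. ∎

### A.2 Proof of Lemma 4

Normalize each $z_l$ to have last entry zero, and merge terms with equal pairs $(\kappa(l),z_l)$. Suppose that $z_1\neq0$.

The entries of the $z_l$ generate a free abelian group of finite rank. By Lemma 1, clearing denominators turns the hypothesis into an identity in its group ring. Apply a homomorphism from this group to $\mathbb Z$ that is injective on the finite set of entries. It replaces each $z_l$ by an integer vector $n_l$ and keeps distinct vectors distinct. The denominators become

$$Z_l(u)=1+\sum_{c<C}o_{\kappa(l),c}\,u^{n_{l,c}},$$

where $o_k$ lists the odds of $\pi_k$. Their coefficients are positive, so they are nonzero. We obtain a constant sum of rational functions of $u$.

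Since $n_1\ne0$, the Laurent polynomial $Z_1$ has at least two terms and hence a complex root $\xi\ne0$. The numerators are monomials, so the first summand has a pole at $\xi$. Another denominator, say $Z_2$, must then vanish at $\xi$. There are three cases.

- If $\kappa(2)\ne\kappa(1)$, note that $\xi$ is algebraic over $\mathbb Q(o_{\kappa(1)})$. The equation $Z_2(\xi)=0$ then makes $o_{\kappa(2)}$ algebraically dependent over that field.
- If $\kappa(2)=\kappa(1)$ and $\xi^{n_{1,c}}=\xi^{n_{2,c}}$ for all $c$, then $\xi$ is a root of unity, because $n_1\ne n_2$. The equation $Z_1(\xi)=0$ is then a relation among the odds with algebraic coefficients.
- In the remaining case, $Z_1(\xi)=Z_2(\xi)=0$ are two affine equations for $o_{\kappa(1)}$ over $\mathbb Q(\xi)$. They have the same constant term, different linear parts and a common solution, so they are independent. The transcendence degree of $\mathbb Q(\xi,o_{\kappa(1)})$ is then at most $1+(C-3)<C-1$.

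Each case contradicts the algebraic independence of the odds. ∎

### A.3 Proof of Lemma 5

Put $u=e^t$, $B=e^\beta$, $b=e^{\beta_0}$ and $m_i=\int_{\rho=1}B^i\,d\nu$. As $u\downarrow0$, the hypothesis reads

$$\int\frac{Bu^\rho}{1+Bu^\rho}\,d\nu=bu-b^2u^2+b^3u^3+o(u^3).$$

Divide by $u$. Fatou's lemma gives $\nu(\rho<1)=0$, and dominated convergence then gives $m_1=b$.

On $\{\rho=1\}$ the integrand equals $Bu-B^2u^2+B^3u^3/(1+Bu)$. The last term integrates to $o(u^2)$, because $B^2$ is integrable. So the integral over $\{\rho>1\}$ is $(m_2-b^2)u^2+o(u^2)$. Dividing by $u^2$ and arguing as before, we find

$$\nu(1<\rho<2)=0,\qquad\int_{\rho=2}B\,d\nu=m_2-b^2.$$

The integrand is at least $Bu^2-B^2u^4$ on $\{\rho=2\}$, and it is positive on $\{\rho>2\}$. The first two orders cancel, leaving

$$\int_{\rho=1}\frac{B^3}{1+Bu}\,d\nu\le b^3+o(1).$$

Hence $m_3\le b^3$. By Hölder's inequality,

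$$b=m_1\le m_3^{1/3}\,\nu(\rho=1)^{2/3}\le b.$$

Equality forces $\nu(\rho=1)=1$ and $B=b$ almost surely. ∎

### A.4 Proof of Theorem 2

*Limits along rays.* Let $e=(k,c,c')$ index an edge $n=v_{k,c}-v_{k,c'}$ of the ensemble, and put $\beta_e=a_{k,c}-a_{k,c'}$. By full rank, the hyperplane $n^\perp$ contains a nonempty relatively open set of directions $d$ for which the largest entries of $V_kd$ are exactly $c$ and $c'$.

A vector that is not a multiple of $n$ is orthogonal to only a null set of these directions. By Fubini's theorem, we can choose $d$ so that

$$(v_i-v_j)\cdot d=0\quad\text{implies}\quad v_i-v_j\in\mathbb Rn,$$

both for every member of the ensemble and for $\mu$-almost every classifier $s$. Define

$$L_e(s,t)=\lim_{R\to\infty}s\big(Rd+tn/\|n\|_2^2\big),\qquad J_e(s)=L_e(s,+\infty)-L_e(s,-\infty).$$

The limit $L_e$ is a softmax over the classes that maximize $Vd$. It is constant in $t$ unless two of these classes differ by a nonzero edge parallel to $n$. Also $\|J_e(s)\|_1\le2$.

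In the ensemble, only member $k$ has such an edge. Dominated convergence gives

$$\int L_e(s,t)_c\,d\mu=\text{const}+w_k\,\sigma(t+\beta_e),\qquad\int J_e\,d\mu=w_k(\mathbf e_c-\mathbf e_{c'}).\tag{3}$$

*Counting jumps.* Each $s$ has $E=\binom C2$ edges, and the edges of the ensemble are pairwise non-parallel. So, for almost every $s$, we have $J_e(s)\ne0$ for at most $E$ indices $e$. Therefore

$$2E=\sum_e\Big\|\int J_e\,d\mu\Big\|_1\le\int\sum_e\|J_e\|_1\,d\mu\le2E,$$

and both inequalities are equalities.

By the second equality, almost every $s$ has $E$ nonzero, pairwise non-parallel edges. At most two of its classes can then tie in direction $d$. So either $L_e(s,\cdot)$ is constant, or $J_e(s)=\mathbf e_i-\mathbf e_j$ for the two tied classes.

By the first equality, no coordinate of $J_e$ takes both signs on sets of positive measure. Together with (3), this shows that $J_e=\mathbf e_c-\mathbf e_{c'}$ almost everywhere on $\mathcal S_e=\{J_e\ne0\}$, and that $\mu(\mathcal S_e)=w_k$.

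*Identifying the edges.* On $\mathcal S_e$ we thus have $v_c-v_{c'}=\rho n$ with $\rho>0$, and $L_e(s,t)_c=\sigma(\rho t+a_c-a_{c'})$. Subtracting the limit as $t\to-\infty$ from the first identity in (3) gives

$$\int_{\mathcal S_e}\sigma(\rho t+a_c-a_{c'})\,d\mu=w_k\,\sigma(t+\beta_e).$$

By Lemma 5, $\rho=1$ and $a_c-a_{c'}=\beta_e$ almost everywhere on $\mathcal S_e$.

For a fixed pair $c<c'$, the $K$ sets $\mathcal S_{(k,c,c')}$ are disjoint up to null sets and have total mass one. Every logit difference therefore takes only finitely many values under $\mu$, so $\mu$ is a finite ensemble. No member of the given ensemble is a relabeling of another, since their edges are not parallel. Proposition 2 completes the proof. ∎

### A.5 Proof of Theorem 3

We use the compactness scheme of Chen [1995], with a loss of the kind introduced by Manole and Ho [2022]. The new step is the analysis of the limiting identity.

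Write $s_\theta$ for the classifier with normalized parameters $\theta=(V,a)$. Let $\theta_k$ be the true parameters and $s_k=s_{\theta_k}$. Let $\|\cdot\|$ be the $L^2$ norm under the input distribution.

Consider a competitor $(w'_l,\theta'_l)_{l\le K'}$ in $\Theta$, with zero weights allowed and with mean $\bar q$. Assign each $\theta'_l$ to a nearest $\theta_k$. Summing over the indices assigned to $k$, put

$$\alpha_k=\sum_lw'_l-w_k,\qquad A_k=\sum_lw'_l(\theta'_l-\theta_k),\qquad M_k=\sum_lw'_l(\theta'_l-\theta_k)^{\otimes2},$$

and let $\Delta=\sum_k(|\alpha_k|+|A_k|+\operatorname{tr}M_k)$. By Taylor's theorem, every smooth function $\varphi$ satisfies

$$\Big|\sum_lw'_l\varphi(\theta'_l)-\sum_kw_k\varphi(\theta_k)\Big|\le\|\varphi\|_{C^2(\Theta)}\,\Delta.\tag{4}$$

*Stability.* We claim that $\Delta\le c\|\bar q-\bar p\|$ for all competitors. If not, take a sequence with $\Delta>0$ and $\|\bar q-\bar p\|/\Delta\to0$, along which every $\theta'_l$ converges. Call $l$ *near* if its limit is some $\theta_k$, and *far* otherwise.

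Redefine $\alpha_k,A_k,M_k$ using only the near indices. Let $\tilde\Delta$ be the resulting sum plus the total weight of the far indices. Since $\Theta$ is bounded, $\Delta=O(\tilde\Delta)$.

Divide these quantities and the far weights by $\tilde\Delta$, and pass to a convergent subsequence. Denote the limits by $\alpha_k,A_k,M_k,\beta_l$. They are not all zero, each $M_k$ is positive semidefinite, and each $\beta_l\ge0$. The remainders after second order of the near terms are $o(\tilde\Delta)$, so

$$\sum_k\Big(\alpha_ks_k+\partial_\theta s_k[A_k]+\tfrac12\partial^2_\theta s_k[M_k]\Big)+\sum_{l\text{ far}}\beta_ls'_l=0.\tag{5}$$

Here the limit classifiers $s'_l$ differ from all $s_k$. The identity holds on a set of positive Lebesgue measure, and hence everywhere by analyticity.

Fix $k$, write $s_k=y/Z$ and use the ring of Lemma 2. A direction in parameter space changes the logits by an affine function $z(x)$ with $z_C=0$. In that direction,

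$$\partial_\theta s_k=-\frac{(y\cdot z)\,y}{Z^2}+\cdots,\qquad\tfrac12\partial_\theta^2s_k=\frac{(y\cdot z)^2\,y}{Z^3}+\cdots,$$

where the omitted terms have a lower power of $Z$ in the denominator. By Lemma 2, the terms of (5) that do not come from $s_k$ have at most the first power of $Z$ there.

Write $M_k$ as a sum of squares of real directions, with logit changes $z_i$. The third-order pole in (5) must cancel, so $Z$ divides $\sum_i(y\cdot z_i(x))^2$. Apply part 3 of Lemma 2 with real $x$ and $Y$. It gives $Y\cdot z_i(x)=0$ whenever $\mathbf 1^\top Y=0$. Thus $z_i(x)$ is a multiple of $\mathbf 1$ with last entry zero, and $M_k=0$. The same argument for the second-order pole gives $A_k=0$.

Proposition 1 now applies to what remains of (5). It gives

$$\alpha_kI+\sum_{l:\ s'_l=P_ls_k}\beta_lP_l=\gamma_k\mathbf 1\mathbf 1^\top,\qquad\gamma_k\ge0.$$

Summing the coordinates of (5) shows that $C\sum_k\gamma_k$, plus the sum of the $\beta_l$ outside these orbits, is zero. So all these numbers vanish. No $P_l$ is the identity, so the off-diagonal entries force the remaining $\beta_l$ to vanish, and then $\alpha_k=0$. All limits are zero, a contradiction that proves the claim.

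*Estimation.* The mean is Lipschitz in the weights and parameters, uniformly over the support of the inputs. So there is a set $\mathcal N$ of $n^{O(1)}$ competitors that approximates every possible mean within $1/n$ there. Our estimator minimizes the empirical Brier score over $\mathcal N$.

For an input $x$ with label $\ell$, the excess loss $\|\mathbf e_\ell-\bar q(x)\|_2^2-\|\mathbf e_\ell-\bar p(x)\|_2^2$ is bounded. Its mean is $\|\bar q-\bar p\|^2$, and its second moment is at most $8\|\bar q-\bar p\|^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, every empirical excess loss on $\mathcal N$ is within

$$\tfrac12\|\bar q-\bar p\|^2+O\big(\log(n/\delta)/n\big)$$

of its mean. The minimizer therefore satisfies $\|\bar q-\bar p\|^2=O(\log(n/\delta)/n)$.

Finally, apply the claim and (4) to the functions $s_\theta(x)_c$, $\mathbb H[s_\theta(x)]$ and $\|s_\theta(x)\|_2^2$ of $\theta$. Their $C^2$ norms are bounded uniformly over $x\in\mathcal B$. Both means stay in a compact convex subset of the open simplex, where entropy and the squared norm are Lipschitz. The bounds for $\hat{\mathbb I}$ and $\hat{\mathbb V}$ follow. ∎
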